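# Controlled effects without positivity or sequential ignorability: identification and minimax rates for immune correlates of protection in antigen-experienced participants

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled effects analyses of immune correlates rest on positivity and on the absence of unmeasured confounding between the immune marker and disease. In antigen-experienced populations positivity fails, because vaccination does not lower the marker. Trimming restores it on subpopulations that change with the contrast, and leaves confounding unaddressed. We show that a placebo-controlled trial in such a population needs neither assumption, provided that one protection curve governs relative risks and that baseline marker levels span the post-vaccination range. The controlled direct effect is then an eigenvalue of an observable operator, and the reciprocal of the curve is its unique positive eigenfunction. Both are identified nonparametrically, without proxies, a completeness condition or an exclusion restriction. We also find the exact minimax rates when vaccination closes, on average, at least a fixed fraction of the gap to the highest marker level. If the curve has Hölder smoothness $\beta$ and the fraction of cases with baseline within $x$ of that level is of order $x^\alpha$, the rates are $n^{-\beta/(2\beta+\alpha)}$ for the direct effect and $n^{-\beta/(2\beta+1)}+n^{-\beta/(2\beta+\alpha)}\log n$ for the curve. They hold for all $\alpha,\beta>0$, with no smoothness of any nuisance function. Finally, we give a finite-sample confidence band and show that misspecification of size $\eta$ costs $\eta\log(1/\eta)$, an order that cannot be improved.

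## 1 Introduction

### 1.1 Immune correlates; controlled effects; identification assumptions

A central aim of immune correlates research is a curve showing how disease risk changes when an immune marker is raised. Such curves are commonly treated as shared across individuals and vaccines (Dunning, 2006; Khoury et al., 2021). Gilbert et al. (2023) gave them a causal meaning through controlled risks, which are identified under two assumptions. Positivity says that every participant could attain every marker level. Sequential ignorability says that the marker is as good as randomized given measured covariates.

He and Zhang (2026) pointed out that these assumptions conflict in antigen-experienced participants. The baseline marker $B$ is a confounder, so one must condition on it. The peak marker $S$ then cannot take values below $B$. Adapting Branson et al. (2023), they compared two marker levels among participants likely enough to reach both. The target population thus varies with the contrast. Sequential ignorability is also still required, although strong responders may differ from weak responders in cellular immunity, frailty and exposure history.

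Several methods avoid sequential ignorability. Ten Have et al. (2007) and Small (2012) use interactions between randomization and baseline covariates as instruments, in models where the mediator's effect is linear. Nonparametric instrumental variable methods assume completeness conditions and are generally ill-posed (Newey and Powell, 2003; Hall and Horowitz, 2005; Caetano and Escanciano, 2021). Proximal methods require suitable proxies for the confounder (Dukes et al., 2023; Olivas-Martinez et al., 2025).

### 1.2 Identification from the baseline marker

This article uses the fact that $B$ and $S$ are *the same marker*. Vaccination moves a participant to a level at which other participants started, and those participants were randomized too. The randomized comparisons at different baseline levels can therefore be linked. We prove that they determine both the curve and the direct effect (Theorem 1), construct a finite-sample confidence set for the pair (Theorem 2), and obtain the exact minimax rates (Theorem 3). When the baseline density among cases is bounded below, confounding and the failure of positivity together cost only a factor $\log n$ relative to one-dimensional regression.

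Several ingredients have precedents. Gabriel and Gilbert (2014) used the baseline measurement as the marker's value under placebo. Our moment equation is that of a multiplicative structural mean model (Robins, 1994). Torgovitsky (2015) and D'Haultfœuille and Février (2015) also link comparisons along a sequence approaching a fixed point. They require a first stage that is monotone in a scalar unobservable.

Positive eigenfunctions identify structural parameters in asset pricing (Hansen and Scheinkman, 2009; Christensen, 2017; Escanciano et al., 2021), and our argument for uniqueness of the eigenvalue is the standard Perron–Frobenius comparison. The estimation theory there uses an isolated eigenvalue. Our operator is triangular and its eigenvalue need not be isolated. There is also no discount factor to make the equation a contraction, as there is in Chen and Qi (2022). The main technical step is a quantitative maximum principle, Lemma 2, that takes the place of a spectral gap.

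Section 2 defines and identifies the estimands. Section 3 treats estimation and inference, Section 4 gives a numerical example, and Section 5 discusses limitations. All proofs are in the Supplemental Materials.

## 2 Notation and estimand

### 2.1 Controlled relative vaccine efficacy under a single protection curve

Let $A$ indicate vaccine ($A=1$) or placebo ($A=0$), let $\boldsymbol X$ be baseline covariates, and let $Y\in\{0,1\}$ indicate disease. A participant with $Y=1$ is a *case*. The potential outcomes are $S(a)$, $Y(a,s)$ and $Y(a)=Y(a,S(a))$.

The markers $B$ and $S$ take values in a compact subset $\mathcal S$ of a Euclidean space, so they may be discrete or multivariate. Let $T(s)$ be the sum of the coordinates of $s$. We assume that $T$ has a unique maximizer $\bar s$ on $\mathcal S$, called the *ceiling*.

**Assumption 1 (design).** $A$ is independent of all baseline variables and potential outcomes, and $P(A=1)=1/2$. Moreover $S=S(A)$, $Y=Y(A)$ and $S(0)=B$.

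**Assumption 2 (single protection curve).** Let $U$ consist of $B$, $\boldsymbol X$, $S(1)$ and any unmeasured baseline variables. There are $\theta>0$, a continuous $g:\mathcal S\to(0,\infty)$ with $g(\bar s)=1$, and a function $\lambda$ such that, for almost every $u$,
$$
\mathbb E[Y(a,s)\mid U=u]=\theta^a\,g(s)\,\lambda(u) \tag{1}
$$
at every $(a,s)$ where the potential outcome is defined.

The function $\lambda$ is unrestricted. It may depend on $S(1)$ itself, so the association between the marker and disease can be confounded to any degree. The outcome $Y(a,s)$ need not be defined for $s$ below $B$.

Write $r(a,s,B,\boldsymbol X)=\mathbb E[Y(a,s)\mid B,\boldsymbol X]$. Under (1), every weight $\omega(B,\boldsymbol X)\ge0$ for which the ratio below is defined gives the same controlled relative vaccine efficacy:
$$
\mathrm{CRVE}(a_1,a_0,s_1,s_0):=1-\frac{\mathbb E[\omega\, r(a_1,s_1,B,\boldsymbol X)]}{\mathbb E[\omega\, r(a_0,s_0,B,\boldsymbol X)]}=1-\theta^{a_1-a_0}\frac{g(s_1)}{g(s_0)}. \tag{2}
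$$
In particular, (2) equals the unsmoothed estimand TWCRVE of He and Zhang (2026) at every trimming threshold. The controlled direct effect is $1-\theta$.

### 2.2 Identification

**Assumption 3 (boosting within the baseline range).**

(a) The distribution of $B$ among placebo cases has support $\mathcal S$.

(b) For each $b\ne\bar s$ there is $c>0$ such that $P\{T(S)\ge T(B)+c\mid B,A=1,Y=1\}\ge c$ almost surely for $B$ in a neighborhood of $b$.

Both parts concern observed data only. They allow $S$ to be a deterministic function of $B$, in which case no vaccinee can attain two different levels and trimming leaves nobody to compare. Throughout, $h=1/g$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$
\mathbb E[Y h(S)\mid A=1,B]=\theta\, h(B)\,\mathbb E[Y\mid A=0,B]\quad\text{almost surely}. \tag{3}
$$
*Let $(\theta',h')$ be any solution of (3) with $h'$ continuous and positive and $h'(\bar s)=1$. Under Assumption 3(a), $\theta'=\theta$. Under Assumptions 3(a) and 3(b), also $h'=h$. Hence every contrast (2) is identified.*

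The next result shows that neither the range condition nor the placebo arm can simply be dropped.

**Proposition 1.** *Let $\mathcal S=[0,1]$ and $S\ge B$, and suppose Assumption 2 holds.*

*(i) If Assumption 1 holds but $B$ has support $[0,1-\epsilon]$, then both $\theta$ and $g$ can be unidentified, however small $\epsilon>0$ is.*

*(ii) If Assumptions 1 and 3 hold, except that $S(0)=B$ is weakened to $S(0)\ge B$, then*
$$
\theta=\lim_{\epsilon\downarrow0}\frac{P(Y=1,\,B>1-\epsilon\mid A=1)}{P(Y=1,\,B>1-\epsilon\mid A=0)}.
$$
*However, $g$ can be unidentified, even when $S(1)>S(0)>B$ almost surely.*

### 2.3 Interpretation

Suppose the marker has finitely many ordered levels and $S\ge B$. Put
$$
Q_{bs}=\frac{P(Y=1,S=s\mid A=1,B=b)}{P(Y=1\mid A=0,B=b)}.
$$
Equation (3) reads $Qh=\theta h$. The positivity violation makes $Q$ triangular, so
$$
\theta=Q_{\bar s\bar s},\qquad h(b)=\frac{\sum_{s>b}Q_{bs}h(s)}{\theta-Q_{bb}}. \tag{4}
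$$
Participants at the ceiling reveal the direct effect, and each lower stratum reveals one more point of the curve. For a continuous marker, there may be nobody at the ceiling and the recursion has infinitely many steps. Section 3 determines how errors accumulate along them.

Assumption 2 says that relative risks are the same in all subpopulations and that the direct effect does not vary with $s$. It neither implies nor is implied by sequential ignorability. Small (2012) makes analogous restrictions on effect modification in a linear model.

**Remark 1.** Theorem 1 uses Assumption 2 only through
$$
\mathbb E[Y(1)\mid B,S(1)]=\theta\,\frac{g(S(1))}{g(B)}\,\mathbb E[Y(0)\mid B,S(1)], \tag{5}
$$
which involves no intervention on the marker. It therefore also identifies vaccine efficacy within principal strata. Applying the theorem conditionally on $\boldsymbol X$ allows $\theta$ and $g$ to depend on $\boldsymbol X$.

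## 3 Estimation and inference

We observe $n\ge2$ independent copies of $(B,A,S,Y)$, with $\mathcal S=[0,1]$. Fix $\alpha,\beta>0$ and $L\ge8$. With $d=\lceil\beta\rceil-1$, define
$$
[f]_\beta=\sup_{x\ne y}\frac{|f^{(d)}(x)-f^{(d)}(y)|}{|x-y|^{\beta-d}},
$$
$$
\Theta=\{(\theta,h):\ L^{-1}\le\theta\le L,\ \ L^{-1}\le h\le L,\ \ h(1)=1,\ \ [\log h]_\beta\le L\}.
$$
For $0\le\eta\le1/2$, let $\mathcal P_\eta$ consist of the laws satisfying Assumption 1, each paired with a parameter $(\theta,h)\in\Theta$, such that the following hold.

* **(R1)** $S\ge B$, and $\mathbb E[S-B\mid B,A=1,Y=1]\ge(1-B)/L$.
* **(R2)** $P(B\in I,Y=1\mid A=0)\ge L^{-1}\int_I\alpha(1-b)^{\alpha-1}\,db$ for every interval $I\subset[0,1]$.
* **(R3)** $\{1+\zeta(B)\}\,\mathbb E[Yh(S)\mid A=1,B]=\theta h(B)\,\mathbb E[Y\mid A=0,B]$ for some function $\zeta$ with $|\zeta|\le\eta$.

Conditions (R1) and (R2) are quantitative forms of Assumption 3. A larger $\alpha$ allows fewer cases near the ceiling. When $\eta=0$, (R3) is equation (3). A positive $\eta$ allows departures from (5) of relative size $\eta$, which may vary arbitrarily between strata. No smoothness is assumed of the risks or of the law of $S$ given $B$, and that law need not have a density.

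The two rates are
$$
R_n^{\rm dir}=n^{-\beta/(2\beta+\alpha)},\qquad R_n^{\rm cur}=n^{-\beta/(2\beta+1)}+n^{-\beta/(2\beta+\alpha)}\log n .
$$

We first invert a test of (R3) over all intervals, following the multiscale confidence regions of Davies et al. (2009). Let $n_I$ be the number of cases with $B_i\in I$, and let $\ell=\log(3n^2/\delta)$ for $\delta\in(0,1)$. Define $\mathcal C_n$ as the set of $(\theta',h')\in\Theta$ such that, for every interval $I$,
$$
\Big|\sum_{i:B_i\in I}Y_i\{A_i-\theta'(1-A_i)\}h'(S_i)\Big|\le L^2\big(\sqrt{2n_I\ell}+3\ell\big)+\eta Ln_I. \tag{6}
$$
This set involves no bandwidth and does not depend on $\alpha$.

**Theorem 2.** *For every member of $\mathcal P_\eta$:*

*(a) $P\{(\theta,h)\in\mathcal C_n\}\ge1-\delta$ for every $n$.*

*(b) If $\delta\ge1/n$, then with probability at least $1-\delta-C/n$, all $(\theta',h')\in\mathcal C_n$ satisfy*
$$
\Big|\log\frac{\theta'}{\theta}\Big|\le C\big(R_n^{\rm dir}\sqrt{\log n}+\eta\big),\qquad 
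\Big\|\log\frac{h'}{h}\Big\|_\infty\le C\Big(R_n^{\rm cur}\log n+\eta\log\frac1\eta\Big),
$$
*where $C$ depends only on $(\alpha,\beta,L)$ and $0\log(1/0)=0$.*

*Both terms in $\eta$ are of optimal order:*

*(c) Fix $s_0\ne s_1$. There is $c>0$ such that, for all small $\eta$, one observed law belongs to $\mathcal P_\eta$ with two different parameters. Their values of $\log\theta$ differ by at least $c\eta$, and their values of $\log\{g(s_1)/g(s_0)\}$ differ by at least $c\eta\log(1/\eta)$.*

For a single contrast, a one-step correction removes the excess logarithms. Split the data into three folds. The first supplies a pilot $(\tilde\theta,\tilde h)\in\mathcal C_n$. The second supplies weights $\varphi_I$ on bins $I$ of baseline values. The third is used to subtract
$$
\sum_I\varphi_I\log\frac{\sum_{i:B_i\in I}Y_iA_i\tilde h(S_i)}{\tilde\theta\sum_{i:B_i\in I}Y_i(1-A_i)\tilde h(S_i)}
$$
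from the pilot value of $\log(1-\mathrm{CRVE})$. The weights minimize a worst-case bias, as in Donoho (1994) and Hirshberg and Wager (2021). Supplemental Material S2 gives the details.

**Theorem 3.** *Let $\alpha,\beta>0$ and $L\ge8$, and fix $(a_1,s_1)\ne(a_0,s_0)$. As $n\to\infty$,*
$$
\inf_{\widehat{\mathrm{CRVE}}}\ \sup_{\mathcal P_0}\ \mathbb E\big|\widehat{\mathrm{CRVE}}-\mathrm{CRVE}(a_1,a_0,s_1,s_0)\big|\asymp
\begin{cases}R_n^{\rm dir},& s_1=s_0,\\ R_n^{\rm cur},& s_1\ne s_0.\end{cases}
$$
*The one-step estimator attains these rates, with constants depending only on $(\alpha,\beta,L)$. The lower bounds hold within the subclass satisfying Assumption 2.*

For $\alpha<1$, the curve is estimable at rate $n^{-\beta/(2\beta+1)}$, as in a regression with marker levels assigned uniformly at random. At $\alpha=1$ a factor $\log n$ appears, and for $\alpha>1$ the scarcity of cases near the ceiling sets the exponent. The logarithm arises because about $\log n$ boosts lead from an ordinary baseline level to the immediate vicinity of the ceiling, and the error in $\theta$ is incurred at each one.

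**Remark 2.** Every sum above carries the factor $Y_i$. Both procedures therefore need marker measurements only from cases.

## 4 A numerical example

Let the marker have levels $0,1,2$, and let $S(1)$ be uniform on $\{B,\dots,2\}$. Suppose the risk among vaccinees is $12\%$, $6\%$ and $3\%$ at $S=0,1,2$, whatever the baseline. An analysis under sequential ignorability, with any trimming that leaves participants to compare, concludes that each step halves the risk. Now apply (4) with two possible placebo arms.

| Placebo risk at $B=0,1,2$ | $\theta$ | $g(0),\,g(1),\,g(2)$ |
|---|---|---|
| $24\%,\ 12\%,\ 6\%$ | $1/2$ | $4,\ 2,\ 1$ |
| $14\%,\ 9\%,\ 6\%$ | $1/2$ | $1,\ 1,\ 1$ |

In the first trial, the marker does halve the risk at each step. In the second it has no effect, and the gradient among vaccinees comes entirely from the frailty $\lambda(U)=0.24\cdot2^{-S(1)}$. Risk decreases with the marker in both arms of both trials, yet equation (3) tells the two apart.

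## 5 Discussion

Baseline immunity creates a positivity problem, but it also carries information that a naïve population lacks. Under a single protection curve, that information separates the causal effect of the marker from both confounding and the direct effect of vaccination.

The approach has four limitations. First, Assumption 2 is substantive, so results should be reported over a range of $\eta$. Second, baseline levels must span the post-vaccination range, which is most plausible after repeated exposure. Third, identification of the curve uses a placebo arm. In an active-controlled trial such as COVAIL, analyzed by He and Zhang (2026), Proposition 1(ii) guarantees only the direct effect. Fourth, the marker is treated as measured without error.

The constants in (6) are conservative, and we have not studied finite-sample performance. Sharper calibration of the band and rates under assay error are natural next steps.

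---

# Supplemental Materials

## S1 Proofs

### S1.1 Proof of Theorem 1

Both $B$ and $S(1)$ are components of $U$. Evaluating (1) at $(1,S(1))$ and at $(0,B)$ therefore gives (5). Multiply (5) by $h(S(1))$, average given $B$, and use randomization. This gives (3).

Let $\mathbb Q$ be the law of $(B,S)$ among vaccine cases, reweighted in proportion to $h(S)$. By (3), its $B$-marginal is equivalent to the law of $B$ among placebo cases, and so has support $\mathcal S$. Put $f=h'/h$. Dividing (3) for $(\theta',h')$ by (3) for $(\theta,h)$ yields
$$
\mathbb E_{\mathbb Q}[f(S)\mid B]=(\theta'/\theta)f(B)\qquad\mathbb Q\text{-almost surely}. \tag{S1}
$$
Thus $\min f\le(\theta'/\theta)f(b)\le\max f$ on a dense subset of $\mathcal S$, and by continuity everywhere. Taking $b$ to be a minimizer and then a maximizer of $f$ gives $\theta'=\theta$.

Among the maximizers of $f$, choose $b^*$ with the largest value of $T$. Suppose $b^*\ne\bar s$, and take $c$ from Assumption 3(b) at $b^*$. By compactness there is $\epsilon>0$ such that $f\le\max f-\epsilon$ on $\{s\in\mathcal S:T(s)\ge T(b^*)+c/2\}$. For almost every $b$ near $b^*$, this set has $\mathbb Q$-probability at least $c'=c\min h/\max h$ given $B=b$. Then (S1) gives $f(b)\le\max f-c'\epsilon$. Every neighborhood of $b^*$ contains such a $b$, which contradicts continuity.

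Hence $f(\bar s)=\max f$. The same argument applied to $-f$ gives $f(\bar s)=\min f$. So $f\equiv f(\bar s)=1$. ∎

### S1.2 Conventions and proof of Proposition 1

**From here on we reflect the marker**, replacing each level $s$ by $1-s$. The ceiling is at $0$, $h(0)=1$ and $S\le B$. Condition (R1) becomes $\mathbb E[S\mid B,A=1,Y=1]\le(1-1/L)B$, and the density in (R2) becomes $\alpha x^{\alpha-1}$. Constants in $\lesssim$ and $O(\cdot)$ depend only on $(\alpha,\beta,L)$, and in S1.5 also on $(s_0,s_1)$.

The following construction is used several times. Fix a law for $U=(B,S(1))$. For $(\theta,h)$ with $|\log\theta|\le1/10$ and $\|\log h\|_\infty\le1/10$, set $\lambda(U)=h(S(1))/(4\theta)$. Let
$$
Y(a,s)=\mathbb 1\{V\le\theta^a\lambda(U)/h(s)\},
$$
where $V$ is an independent uniform variable. Assumption 2 then holds. Call the observed law $P_{\theta,h}$. Its vaccine arm has risk $1/4$ at every $(B,S)$. Its placebo arm has risk $\{1+\Delta(x)\}/4\in[1/8,1/2]$ at $B=x$, where
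$$
\Delta(x)=\frac{\mathbb E[h(S(1))\mid B=x]}{\theta h(x)}-1. \tag{S2}
$$

*Part (i).* Let $B$ be uniform on $[\epsilon,1]$ and $S(1)=B/2$. Take $h(x)=\max(2x/\epsilon,1)^z$ and $\theta=2^{-z}$. Then $\Delta=0$ on $[\epsilon,1]$, so all sufficiently small $|z|$ give the same observed law.

*Part (ii).* By (1), $\mathbb E[Y(1)\mid U]=\theta\{g(S(1))/g(S(0))\}\mathbb E[Y(0)\mid U]$. The ratio in braces tends to $1$ uniformly on $\{B<\epsilon\}$ as $\epsilon\downarrow0$. This proves the formula for $\theta$.

For the counterexample, let $B$ be uniform on $[0,1]$. Given $B$, let $S(0)$ and $S(1)$ be independent. Let $S(0)$ equal $B/2$ or $B/4$, and let $S(1)$ equal $B/8$ or $B/16$, in each case with probabilities $1/3$ and $2/3$. For $h(x)=1+zx\cos(\pi\log_2x)$, direct calculation gives $\mathbb E[h(S(a))\mid B]=1$ for both $a$. Take $\theta=1$ and $\lambda=h(S(0))h(S(1))/4$, with $S(0)$ included in $U$. Both arms then have risk $1/4$ at every $(B,S)$, for all sufficiently small $|z|$. ∎

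### S1.3 A quantitative maximum principle

Write $\operatorname{osc}_Iv=\sup_Iv-\inf_Iv$.

**Lemma 1.** *For intervals $I\subset I'\subset[0,1]$,*
$$
\operatorname{osc}_Iv\le C_\beta\Big\{\frac{|I|}{|I'|}\operatorname{osc}_{I'}v+|I'|^\beta[v]_\beta\Big\}.
$$

*Proof.* A Taylor polynomial $\Pi$ of degree $d$ approximates $v$ on $I'$ to within $e=|I'|^\beta[v]_\beta$. Markov's inequality for polynomials gives $\sup_{I'}|\Pi'|\le d^2\operatorname{osc}_{I'}\Pi/|I'|$. Hence $\operatorname{osc}_Iv\le2e+d^2(|I|/|I'|)(\operatorname{osc}_{I'}v+2e)$. ∎

**The bins.** Put $q=1-1/(2L)$, $p=1/(4L^3)$ and $Z_k=(q^k,q^{k-1}]$. Fix an integer $J\ge1$ and a constant $c_0$ with
$$
(1+4J/p)\,C_\beta\, q^J\le\tfrac12,\qquad c_0=\min\{1-q,\ p/(4C_\beta)\}.
$$
Let $N\ge N_0$, where $N_0$ is a sufficiently large constant. Let $K\asymp\log N$ be the largest integer with $q^K\ge N^{-1/(2\beta+\alpha)}$. Put $W=[0,q^K]$ and $\sigma_0=q^{K\beta}\asymp R_N^{\rm dir}$. For $1\le k\le K$, define
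$$
r_k=(Nq^{k(\alpha-1)})^{-1/(2\beta+1)},\qquad\rho_k=r_k^\beta,\qquad\Omega=\sum_{j=1}^K\rho_j,\qquad\sigma_k=(\rho_k\Omega)^{1/2}.
$$
The choice of $K$ gives $r_k\le q^k$, so $w_k:=c_0r_k\rho_k/\Omega\le|Z_k|$. Partition $[0,1]$ into the following bins.

* For $1\le k\le K$, the collection $\mathcal I_k$ divides $Z_k$ into equal intervals of length between $w_k/2$ and $w_k$.
* The collection $\mathcal I_0$ consists of $[0,q^{K+J}]$ and of $\lceil q^{-J}\rceil$ equal pieces of each of $Z_{K+1},\dots,Z_{K+J}$. These bins partition $W$, and each has length at most $q^J|W|$.

If $\alpha<1$, the $\rho_k$ decrease geometrically and $\Omega\lesssim N^{-\beta/(2\beta+1)}$. If $\alpha\ge1$, then $\rho_k\le\rho_K\le\sigma_0$. Therefore
$$
K\sigma_0+\Omega\lesssim R_N^{\rm cur},\qquad\sum_{k=1}^K\sigma_k^2=\Omega^2,\qquad\sum_{k=1}^K\sigma_k\le\sqrt K\,\Omega. \tag{S3}
$$
Also $w_kq^{k(\alpha-1)}=c_0/(N\sigma_k^2)$ and $q^{K\alpha}\asymp1/(N\sigma_0^2)$, so
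$$
\int_Ix^{\alpha-1}dx\asymp\frac1{N\sigma_k^2}\qquad(I\in\mathcal I_k,\ 0\le k\le K). \tag{S4}
$$
In particular there are $O(N)$ bins.

Call a family of probability measures $(\mu_I,\nu_I)$, indexed by the bins, *admissible* if

* $\nu_I$ is concentrated on $I$ and $\mu_I$ is concentrated on $[0,\sup I]$;
* $\mu_I([0,q^k])\ge p$ whenever $I\subset Z_k$.

We write $\mu v=\int v\,d\mu$.

**Lemma 2.** *Let $(\mu_I,\nu_I)$ be admissible, let $[v]_\beta<\infty$, and let $\gamma\in\mathbb R$. Put $e_I=\mu_Iv-\nu_Iv-\gamma$ and $E_k=\max_{I\in\mathcal I_k}|e_I|$. There is $C_1=C_1(\alpha,\beta,L)$ such that*
$$
|\gamma|+\operatorname{osc}_Wv\le C_1\big(R_N^{\rm dir}[v]_\beta+E_0\big), \tag{S5}
$$
$$
|\gamma|+\operatorname{osc}_{[0,1]}v\le C_1\Big(R_N^{\rm cur}[v]_\beta+KE_0+\sum_{k=1}^KE_k\Big). \tag{S6}
$$

*Proof.* Let $M_k=\max_{[0,q^k]}v$ and $D_k=\operatorname{osc}_{[0,q^k]}v$. Take $1\le k\le K+J$. If $M_{k-1}>M_k$, then $M_{k-1}$ is attained in some bin $I\subset Z_k$. For this bin,
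$$
\nu_Iv\ge M_{k-1}-\operatorname{osc}_Iv,\qquad\mu_Iv\le M_{k-1}-p(M_{k-1}-M_k).
$$
Hence $p(M_{k-1}-M_k)\le\operatorname{osc}_Iv+|e_I|+|\gamma|$. Applying the same argument to $(-v,-\gamma)$ and adding gives
$$
D_{k-1}-D_k\le\frac2p\max_{I\subset Z_k}\big(\operatorname{osc}_Iv+|e_I|+|\gamma|\big). \tag{S7}
$$

*Near the ceiling.* Let $H=\max_{I\in\mathcal I_0}\operatorname{osc}_Iv$. In a bin containing a maximizer of $v$ over $W$, we have $\mu_Iv-\nu_Iv\le H$. In a bin containing a minimizer, $\mu_Iv-\nu_Iv\ge-H$. Thus $|\gamma|\le H+E_0$. Summing (S7) over $K<k\le K+J$ and using $D_{K+J}\le H$ gives
$$
D_K\le(1+4J/p)(H+E_0).
$$
Lemma 1 with $I'=W$ gives $H\le C_\beta(q^JD_K+\sigma_0[v]_\beta)$. By the choice of $J$, the resulting multiple of $D_K$ on the right is at most $D_K/2$. So $D_K$, $H$ and $|\gamma|$ are all $O(\sigma_0[v]_\beta+E_0)$, which proves (S5).

*Away from the ceiling.* For $I\in\mathcal I_k$ with $k\ge1$, apply Lemma 1 with an interval $I'$ of length $r_k$. This gives
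$$
\operatorname{osc}_Iv\le C_\beta\{c_0(\rho_k/\Omega)D_0+\rho_k[v]_\beta\}.
$$
Summing (S7) over $1\le k\le K$ yields
$$
D_0\le D_K+\frac2p\Big\{C_\beta c_0D_0+C_\beta\Omega[v]_\beta+\sum_{k=1}^KE_k+K|\gamma|\Big\}.
$$
The coefficient of $D_0$ on the right is at most $1/2$. Now (S6) follows from (S5) and (S3). ∎

Let $\mathbb 1_{aI}=\mathbb 1\{B\in I,A=a,Y=1\}$, and let $\mathbb P_n$ be the empirical measure. By (R2), (R3) and (S4),
$$
P\mathbb 1_{0I}\asymp P\mathbb 1_{1I}\gtrsim1/(N\sigma_k^2)\qquad(I\in\mathcal I_k). \tag{S8}
$$

**Lemma 3.** *Let $N_0\le N\le n$, and let $f$ be a fixed function of $(B,S)$ with $|f|\le1$. Under any law in $\mathcal P_\eta$, with probability $1-O(1/n)$,*
$$
|(\mathbb P_n-P)(f\mathbb 1_{aI})|\lesssim\sigma_k\sqrt{\log N}\;P\mathbb 1_{aI}\qquad\text{for all }a,\ k\text{ and }I\in\mathcal I_k. \tag{S9}
$$
*The following also holds with probability $1-O(1/n)$. Give the cases arbitrary weights in $[1/L,L]$. Let $\mu_I$ and $\nu_I$ be the weighted empirical laws of $S$ among vaccine cases and placebo cases, respectively, with $B\in I$. Then $(\mu_I,\nu_I)$ is admissible.*

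*Proof.* By (S8), $\log n/(nP\mathbb 1_{aI})\lesssim\sigma_k^2N\log n/n\le\sigma_k^2\log N$. By (S3), this is uniformly small when $N_0$ is large. Bernstein's inequality and a union bound over the $O(n)$ bins give (S9).

By (R1) and Markov's inequality, $P(S\le qB\mid B,A=1,Y=1)\ge1/(2L)$. Apply (S9) to $f=1$ and $f=\mathbb 1\{S\le qB\}$. For large $N_0$, every bin contains cases from both arms, and at least a fraction $1/(4L)$ of its vaccine cases have $S\le qB$. Their weighted share is at least $1/(4L^3)=p$, and they have $S\le q^k$ when $B\in Z_k$. The remaining conditions hold because $S\le B$, with equality under placebo. ∎

### S1.4 Proof of Theorem 2(a) and (b)

*Part (a).* Condition on $B_1,\dots,B_n$. By (R3), the variables
$$
\varepsilon_i=Y_i\big[\{1+\zeta(B_i)\}A_i-\theta(1-A_i)\big]h(S_i)
$$
are independent with mean zero, and $|\varepsilon_i|\le L^2Y_i$. Let $\bar n_I$ be the conditional mean of $n_I$. By the Bernstein and Chernoff inequalities, with probability at least $1-3e^{-\ell}$,
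$$
\Big|\sum_{B_i\in I}\varepsilon_i\Big|\le L^2\big(\sqrt{2\bar n_I\ell}+2\ell/3\big),\qquad n_I\ge\bar n_I-\sqrt{2\bar n_I\ell}.
$$
The second inequality gives $\sqrt{\bar n_I}\le\sqrt{n_I}+\sqrt{2\ell}$. The first is then at most $L^2(\sqrt{2n_I\ell}+3\ell)$. Deleting $\zeta$ changes the sum by at most $\eta Ln_I$, so (6) holds at $(\theta,h)$. Intervals select at most $n^2$ distinct nonempty index sets, and $3n^2e^{-\ell}=\delta$.

*Part (b).* Take $N_0\le N\le n$. Work on the event of part (a), the event (S9) for $f=1$, and the admissibility event of Lemma 3. Define
$$
G_{aI}(h')=\mathbb P_n\{h'(S)\mathbb 1_{aI}\},\qquad F_I(\theta',h')=\log\frac{G_{1I}(h')}{\theta'G_{0I}(h')}.
$$
For $I\in\mathcal I_k$, both $G_{1I}(h')$ and $\theta'G_{0I}(h')$ are of order $n_I/n\gtrsim1/(N\sigma_k^2)$, uniformly over $\Theta$. Since $\ell\lesssim\log n$, inequality (6) implies
$$
|F_I(\theta',h')|\lesssim\sigma_k\sqrt{\log N}+\eta
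$$
for every member of $\mathcal C_n$, including the true parameter.

Fix a member, and put $v=\log(h'/h)$ and $\gamma=\log(\theta'/\theta)$. For $t\in[0,1]$, the derivative of $\log G_{aI}(he^{tv})$ in $t$ is an average of $v(S_i)$ over cases, with weights $h^{1-t}h'^{\,t}\in[1/L,L]$. Mixtures of admissible families are admissible. Integrating over $t$ therefore gives
$$
F_I(\theta',h')-F_I(\theta,h)=\mu_Iv-\nu_Iv-\gamma
$$
for an admissible family. Since $v(0)=0$ and $[v]_\beta\le2L$, Lemma 2 and (S3) give
$$
|\gamma|+\sup_W|v|\lesssim R_N^{\rm dir}\sqrt{\log N}+\eta,\qquad\|v\|_\infty\lesssim(R_N^{\rm cur}+\eta)\log N. \tag{S10}
$$

If $\eta=0$, take $N=n$. Otherwise take $N=\min\{n,\eta^{-(2\beta+\alpha+1)/\beta}\}$. Then $\log N\lesssim\log(1/\eta)$, and if $N<n$ we have $R_N^{\rm cur}\log N\lesssim N^{-\beta/(2\beta+\alpha+1)}=\eta$. This proves (b) when $N\ge N_0$. When $N<N_0$, the claimed bounds are at least a constant multiple of $C$, and they hold because $\Theta$ is bounded. ∎

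### S1.5 Proof of Theorem 2(c) and of the lower bounds in Theorem 3

Let $x_0>x_1\ge0$ be the two reflected marker levels. If $s_0=s_1$, choose any such pair. We use the laws $P_{\theta,h}$ of S1.2, with $B$ having density $\alpha x^{\alpha-1}$. Condition (R2) holds because the placebo risk is at least $1/8$. Only that risk depends on $(\theta,h)$, so
$$
\mathrm{KL}\big(P_{\theta,h}^{\otimes n},P_{1,1}^{\otimes n}\big)\lesssim n\int_0^1\Delta(x)^2x^{\alpha-1}dx. \tag{S11}
$$
When this divergence stays bounded, the minimax risk is at least a constant times the difference between the two values of the estimand (Tsybakov, 2009, Theorem 2.2). On $\Theta$, differences in $\mathrm{CRVE}$ and in $\log(1-\mathrm{CRVE})$ are comparable.

*First construction.* Choose $\kappa\in\{2,3\}$ so that, if $x_1>0$, the ratio $x_0/x_1$ is not an integer power of $\kappa$. There is then a smooth $m:(0,\infty)\to[1/2,1]$ with $m(x/\kappa)=m(x)$, $m(x_0)=1/2$, and $m(x_1)=1$ if $x_1>0$. Let $S(1)=B/\kappa$ with probability $m(B)$, and $S(1)=B$ otherwise. The mean of $B-S$ given $B$ among vaccine cases is at least $B/4$, so (R1) holds.

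Let $\chi$ be smooth, with $\chi(t)=0$ for $t\le0$ and $\chi(t)=t$ for $t\ge1$. For small $r>0$ and $\gamma=cr^\beta$, define
$$
\theta=1-\gamma,\qquad\Gamma(x)=-\log\Big\{1-\frac{\gamma}{m(x)}\Big\},\qquad\log h(x)=\Gamma(x)\,\chi\Big(\log_\kappa\frac xr\Big).
$$
The function $\log h$ vanishes on $[0,r]$. Since $m$ is periodic in $\log x$, for $x\ge r$ we have
$$
|(\log h)^{(d+1)}(x)|\lesssim\gamma x^{-d-1}\{1+\log(x/r)\}\lesssim\gamma r^{-\beta}x^{\beta-d-1}.
$$
Integrating, and using $0<\beta-d\le1$, gives $[\log h]_\beta\lesssim c$. Also $\|\log h\|_\infty\lesssim\gamma\log(1/r)\to0$ as $r\to0$. So for a small fixed $c$ and all small $r$, the law $P_{\theta,h}$ is well defined and belongs to $\mathcal P_0$.

For $x\ge\kappa^2r$ we have $h(x/\kappa)/h(x)=1-\gamma/m(x)$. Hence $\mathbb E[h(S(1))\mid B=x]=(1-\gamma)h(x)$ and $\Delta(x)=0$. For $x<\kappa^2r$ we have $|\Delta(x)|\lesssim\gamma$. The divergence (S11) is thus $O(nr^{2\beta+\alpha})$.

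Next, $|\log\theta|\asymp\gamma$. We have $\Gamma(x_0)\ge\gamma$, and $\Gamma(x_0)-\Gamma(x_1)\ge\gamma$ when $x_1>0$. For small $r$ it follows that
$$
\log h(x_0)-\log h(x_1)\ge\gamma\log_\kappa(x_0/r)\gtrsim\gamma\log(1/\gamma). \tag{S12}
$$
Take $r=n^{-1/(2\beta+\alpha)}$. This gives the lower bound $R_n^{\rm dir}$ when $s_1=s_0$. It gives $R_n^{\rm dir}\log n$ when $s_1\ne s_0$, because (S12) dominates the change in $\log\theta$.

For Theorem 2(c), choose $r$ instead so that $\gamma$ is a small constant multiple of $\eta$. The law $P_{1,1}$ satisfies (R3) with the parameter $(1,1)$. It also satisfies (R3) with the parameter $(\theta,h)$, on taking $1+\zeta=1/(1+\Delta)$. The claim follows from $|\log\theta|\asymp\gamma$ and (S12).

*Second construction.* Let $S(1)=0$, so that (R1) holds. Take $\theta=1$ and $\log h(x)=cr^\beta\phi\{(x-x_0)/r\}$, where $\phi$ is smooth, is supported on $[-1,1]$, and has $\phi(0)=1$. For small $c$ and $r$, we have $(1,h)\in\Theta$ and $h(x_1)=1$. Here $\Delta=1/h-1$, so (S11) is $O(nr^{2\beta+1})$. Taking $r=n^{-1/(2\beta+1)}$ gives the lower bound $n^{-\beta/(2\beta+1)}$ when $s_1\ne s_0$. The two constructions together give $R_n^{\rm cur}$. ∎

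## S2 The one-step estimator

### S2.1 Construction

Since constant factors in the sample size do not affect the rates, let each of the three folds have size $n\ge N_0$. Use the bins of S1.3 with $N=n$. The target is
$$
\psi(\theta,h)=\log(1-\mathrm{CRVE})=\Lambda(\log h,\log\theta),\qquad\Lambda(v,\gamma)=(a_1-a_0)\gamma+v(s_0)-v(s_1).
$$
Set the rate $R_n$ and the weight limits $\tau_k$ as follows.

* If $s_1=s_0$, let $R_n=R_n^{\rm dir}$, $\tau_0=C_1$, and $\tau_k=0$ for $k\ge1$.
* If $s_1\ne s_0$, let $R_n=R_n^{\rm cur}$, $\tau_0=C_1K$, and $\tau_k=C_1$ for $k\ge1$.

**Step I (pilot).** From fold 1, measurably select $(\tilde\theta,\tilde h)$ from the compact set $\mathcal C_n$, with $\delta=1/n$ and $\eta=0$.

**Step II (weights).** From fold 2, form the empirical laws $\hat\mu_I$ and $\hat\nu_I$ of $S$ among vaccine cases and placebo cases with $B\in I$, weighted by $\tilde h(S)$. Subject to $\sum_{I\in\mathcal I_k}|\varphi_I|\le\tau_k$ for all $k$, minimize
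$$
\operatorname{bias}(\varphi)=\sup_{[v]_\beta\le1,\ \gamma\in\mathbb R}\Big|\Lambda(v,\gamma)-\sum_I\varphi_I(\hat\mu_Iv-\hat\nu_Iv-\gamma)\Big|.
$$
The criterion is convex and lower semicontinuous on a compact convex set. Take the minimizer of least Euclidean norm.

**Step III (correction).** With $F_I$ computed from fold 3, let
$$
\hat\psi=\psi(\tilde\theta,\tilde h)-\sum_I\varphi_IF_I(\tilde\theta,\tilde h).
$$
Truncate $\hat\psi$ to $[-3\log L,3\log L]$, and set $\hat\psi=0$ if any step is undefined. The estimator is $\widehat{\mathrm{CRVE}}=1-e^{\hat\psi}$.

### S2.2 Proof of the upper bounds in Theorem 3

The loss is bounded, so events of probability $O(1/n)$ contribute $O(R_n)$ to the risk and may be discarded. Truncation cannot increase the error.

*Good weights exist.* By Lemma 3, we may assume that $(\hat\mu_I,\hat\nu_I)$ is admissible. For $z=(v,\gamma)$, let $e(z)$ be the vector with entries $\hat\mu_Iv-\hat\nu_Iv-\gamma$. On pairs $(z,y)$, where $y$ is any vector indexed by the bins, define the seminorm
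$$
\|(z,y)\|=C_1R_n[v]_\beta+\sum_{k=0}^K\tau_k\max_{I\in\mathcal I_k}|y_I|.
$$
Lemma 2 gives $|\Lambda(z)|\le\|(z,e(z))\|$. By the Hahn–Banach theorem, the functional $(z,e(z))\mapsto\Lambda(z)$ extends to a linear functional $\Lambda_1(z)+\sum_I\varphi_I^*y_I$ dominated by the seminorm.

Taking $z=0$ shows that $\varphi^*$ satisfies the constraints of Step II. Taking $y=0$ gives $|\Lambda_1(z)|\le C_1R_n[v]_\beta$. Since $\Lambda_1(z)=\Lambda(z)-\sum_I\varphi_I^*e_I(z)$, the chosen weights satisfy
$$
\operatorname{bias}(\varphi)\le\operatorname{bias}(\varphi^*)\le C_1R_n. \tag{S13}
$$
By the constraints and (S3), they also satisfy
$$
\sum_I|\varphi_I|\lesssim\log n,\qquad\sum_{k}\sum_{I\in\mathcal I_k}\varphi_I^2\sigma_k^2\le\sum_k\tau_k^2\sigma_k^2\lesssim R_n^2. \tag{S14}
$$
Below we consider only bins $I\in\mathcal I_k$ with $\tau_k>0$. For these, $\sigma_k\lesssim R_n$.

*Linearization.* Condition on fold 1, and put $v=\log(\tilde h/h)$ and $\gamma=\log(\tilde\theta/\theta)$. Let $M$ be the supremum of $|v|$ over $W$ if $s_1=s_0$, and over $[0,1]$ otherwise. Because $S\le B$, the bins under consideration involve $v$ only on that set. By (S10), we may assume $M\lesssim R_n\log n$.

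Let $\mu_I,\nu_I,\bar G_{aI},\bar F_I$ be the population versions of $\hat\mu_I,\hat\nu_I,G_{aI},F_I$. Equation (3) gives $\bar F_I(\theta,h)=0$. Since $h=\tilde he^{-v}$,
$$
\bar F_I(\tilde\theta,\tilde h)=-\log\mu_Ie^{-v}+\log\nu_Ie^{-v}-\gamma=\mu_Iv-\nu_Iv-\gamma+O(M^2).
$$
Apply (S9) in fold 2 to $\tilde h$ and $\tilde hv$, restricted to the same set and rescaled to be bounded by one. This gives
$$
|\hat\mu_Iv-\mu_Iv|+|\hat\nu_Iv-\nu_Iv|\lesssim MR_n\sqrt{\log n}.
$$
Apply (S9) in fold 3 to $\tilde h/L$ and expand the logarithms. This gives
$$
F_I(\tilde\theta,\tilde h)-\bar F_I(\tilde\theta,\tilde h)=\xi_I+O(R_n^2\log n),\qquad\xi_I=\frac{G_{1I}(\tilde h)}{\bar G_{1I}(\tilde h)}-\frac{G_{0I}(\tilde h)}{\bar G_{0I}(\tilde h)}.
$$
Combining these three displays with (S14), we obtain, before truncation,
$$
\hat\psi-\psi(\theta,h)=\Big\{\Lambda(v,\gamma)-\sum_I\varphi_I(\hat\mu_Iv-\hat\nu_Iv-\gamma)\Big\}-\sum_I\varphi_I\xi_I+O(R_n^2\log^3n).
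$$

*The three terms.* The term in braces has absolute value at most $2LC_1R_n$, by (S13). The remainder is $o(R_n)$.

Given folds 1 and 2, each $\xi_I$ is a sample mean of a mean-zero variable that vanishes unless $B\in I$. The bins are disjoint, so the $\xi_I$ are uncorrelated. By (S8), $\mathbb E\xi_I^2\lesssim\sigma_k^2$ for $I\in\mathcal I_k$. Then (S14) gives $\mathbb E(\sum_I\varphi_I\xi_I)^2\lesssim R_n^2$.

Hence $\mathbb E|\hat\psi-\psi(\theta,h)|\lesssim R_n$ uniformly over $\mathcal P_0$. The map $\psi\mapsto1-e^\psi$ is Lipschitz on the truncation range, so the same bound holds for $\widehat{\mathrm{CRVE}}$. ∎
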